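# A note on which kernels make support vector machines universal classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hammer and Gersmann gave sufficient conditions under which support vector machines (SVMs) with dot product or translation invariant kernels approximate every measurable classifier in probability. These conditions and their later refinements rest on uniform approximation. We show that much less is needed and obtain exact criteria on $\mathbb R^n$, $n\ge2$. A dot product kernel $\sigma(x\cdot y)$ yields a universal classifier if and only if neither the even nor the odd part of $\sigma$ is a polynomial. A measurable radial kernel does so if and only if it is not almost everywhere constant. A translation invariant kernel with semialgebraic spectrum does so if and only if the spectrum is not covered by finitely many hyperplanes. For continuous kernels in these three families, universality is thus equivalent to the separability of all finite training sets. This equivalence fails for general translation invariant kernels.

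**Keywords:** classification, dot product kernel, radial kernel, strict positive definiteness, support vector machine, universal approximation

## 1. Introduction

A support vector machine (SVM) [4] separates data by a hyperplane of maximum margin in the feature space of a kernel. The kernel is fixed before training, so it limits the classifiers that can be learned from any amount of data. It is therefore natural to ask for which kernels trained SVMs come arbitrarily close to every classifier, under every input distribution.

Hammer and Gersmann [7] proved this universal approximation capability for two families. Their Theorem 1 covers dot product kernels $\sigma(x\cdot y)$ all of whose Taylor coefficients are nonzero. Their Theorem 2 covers translation invariant kernels $\sigma(x-y)$ with integrable $\sigma$ and $\int\sigma\neq0$. Both theorems also have a regression part, which concerns uniform approximation on compact sets.

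Uniform approximation is by now well understood through the theory of universal kernels begun by Steinwart [18]. For dot product kernels it is governed by a Müntz condition due to Dahmen and Micchelli [5]. For translation invariant kernels the spectrum must be a set of uniqueness [13, 17, 22]. Approximation of the Bayes risk is studied in [19]. At the other end, it is known when a kernel interpolates all finite data: Pinkus [14] settled this for dot product kernels, and Sun [20] for radial ones. Universality for classification follows from uniform approximation, and it implies that all finite training sets can be separated. As far as we know, its exact position between these two properties has not been determined for either family.

We will show that it coincides with the weaker property for dot product kernels, for continuous radial kernels in dimension at least two, and for continuous translation invariant kernels with semialgebraic spectrum.

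- For dot product kernels, the Müntz condition can be dropped. Infinitely many even and infinitely many odd exponents suffice, however sparse they are (Theorem 1). Such kernels need not approximate real valued functions even in probability, so the proof constructs signs directly.
- For translation invariant kernels, a set of uniqueness can be replaced by a single arc of an algebraic curve that lies in no hyperplane, in any dimension (Theorem 2). This leads to exact criteria for radial kernels and for semialgebraic spectra (Theorem 3).

After fixing notation and stating the known criteria, we prove these results for trained SVMs in the sense of [7]. We close with a translation invariant kernel that separates all finite training sets but is not a universal classifier (Theorem 4).

## 2. Support vector machines

A *kernel* on $\mathbb R^n$ is a function $k(x,y)=\Phi(x)\cdot\Phi(y)$, where $\Phi$ maps $\mathbb R^n$ into a real Hilbert space $X$. We take $X$ to be the closed span of the image of $\Phi$, and we assume throughout that $k$ is Borel measurable. Let $\mathcal F(k)$ be the space of functions

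$$f(x)=w\cdot\Phi(x)+b,\qquad w\in X,\ b\in\mathbb R. \tag{1}$$

Each of them is a pointwise limit of *expansions*

$$f(x)=\sum_{l=1}^N\beta_l\,k(x^l,x)+b. \tag{2}$$

The classifier given by $f$ is $\mathrm H\circ f$, where $\mathrm H(t)=1$ for $t\geq 0$ and $\mathrm H(t)=-1$ otherwise.

A training set consists of finitely many pairs $(x^l,y_l)$ with distinct $x^l$. For labels $y_l\in\{-1,1\}$, training solves

$$\min \tfrac12|w|^2\quad\text{subject to}\quad y_l\,(w\cdot\Phi(x^l)+b)\ge1\ \text{ for all } l. \tag{3}$$

The training set is *separable* if these constraints can be met. For real $y_l$ and an accuracy $\epsilon>0$, training solves

$$\min \tfrac12|w|^2\quad\text{subject to}\quad |w\cdot\Phi(x^l)+b-y_l|\le\epsilon\ \text{ for all } l. \tag{4}$$

As in [7], $\mathcal{SVM}^{\mathrm H}(k)$ denotes the classifiers obtained from solutions of (3), and $\mathcal{SVM}(k)$ the functions obtained from solutions of (4), as the training set and $\epsilon$ vary.

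We consider two types of kernels.

- *Dot product kernels* have the form $k(x,y)=\sigma(x\cdot y)$. A scale or offset in the argument is absorbed into $\sigma$. We write $\sigma_e(t)=(\sigma(t)+\sigma(-t))/2$ and $\sigma_o(t)=(\sigma(t)-\sigma(-t))/2$.

- *Translation invariant kernels* have the form $k(x,y)=\sigma(x-y)$. By the theorems of Bochner and F. Riesz (see [15]), there is a unique finite, positive, symmetric measure $\mu$ such that $\sigma$ agrees almost everywhere with
$$\sigma_c(x)=\int e^{i\omega\cdot x}\,d\mu(\omega).$$
The support $\Lambda$ of $\mu$ is the *spectrum* of $k$. The kernel is *radial* if $\sigma(x)$ depends only on $|x|$. Here $k$ need only be a kernel in the given dimension $n$.

A subset of $\mathbb R^n$ is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Hyperplanes are affine. On $\mathbb C^n$, the dot product is extended bilinearly.

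## 3. Approximation capability

Following [7], we call $\mathcal{SVM}^{\mathrm H}(k)$ *universal with respect to* a Borel probability measure $P$ if, for every measurable $g:\mathbb R^n\to\{-1,1\}$ and every $\delta>0$, it contains a classifier that differs from $g$ with probability less than $\delta$. It is *universal* if this holds for all $P$.

For regression there are two notions. The class $\mathcal{SVM}(k)$ is *uniformly universal* if it is dense in $C(K)$ for every compact $K$. It is *dense in probability* if, for all $P$, all measurable $g:\mathbb R^n\to\mathbb R$ and all $\epsilon,\delta>0$, it contains an $f$ with $P(|f-g|>\epsilon)<\delta$.

If $\mathcal{SVM}^{\mathrm H}(k)$ is universal, then every training set is separable. Indeed, the uniform distribution on the training points yields an $f$ with $\mathrm H(f(x^l))=y_l$ for all $l$. After a small increase of $b$, a multiple of $f$ meets the constraints in (3).

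The known criteria are as follows. We quote them for comparison and do not use them in the proofs. They are stated for $k+1$, which accounts for the bias.

Let $k(x,y)=\sum_j a_j(x\cdot y)^j$ with $a_j\ge0$. Uniform universality holds if and only if

$$\sum_{j\ge2\text{ even},\ a_j>0}\frac1j\;=\;\sum_{j\text{ odd},\ a_j>0}\frac1j\;=\;\infty, \tag{5}$$

see [5], and [22] for $n=1$. All finite data can be interpolated if and only if both sums have infinitely many terms [14].

Now let $k$ be translation invariant. For a compactly supported finite signed measure $\nu$, put $\hat\nu(\zeta)=\int e^{i\zeta\cdot x}\,d\nu(x)$ for $\zeta\in\mathbb C^n$. Define the *hull* of the spectrum by

$$Z(k)=\{\zeta\in\mathbb C^n \mid \hat\nu(\zeta)=0\text{ for all such }\nu\text{ with }\hat\nu=0\text{ on }\Lambda\cup\{0\}\}.$$

For continuous $k$, uniform universality holds if and only if

$$Z(k)=\mathbb C^n, \tag{6}$$

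see [22, Section 3], which builds on [13]. If $\sigma$ is integrable and $\int\sigma\ne0$, then $\Lambda$ contains a ball and (6) holds.

## 4. Approximation capability of support vector classifiers

We begin with two lemmas for arbitrary kernels. The first passes from $\mathcal F(k)$ to trained SVMs, and the second provides all the necessary conditions. The first rests on a standard property of (3) and (4).

**Observation 1.** Assume that the constraints of (3), or of (4), can be met for a training set $S'$, and let $\emptyset\ne S\subset S'$. Then solutions exist for both sets, and they are expansions. Their weight vectors $w_S$ and $w_{S'}$ are unique and satisfy
$$|w_{S'}-w_S|^2\le|w_{S'}|^2-|w_S|^2 .$$

To see this, eliminate $b$ from the constraints for $S$. The feasible $w$ are then described by finitely many non-strict linear inequalities, so they form a closed convex set. Its element $w_S$ of least norm lies in the span of the $\Phi(x^l)$, since projecting onto this span preserves the constraints. The set contains $w_{S'}$, hence $w_S\cdot(w_{S'}-w_S)\ge0$, which is the stated inequality.

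The following variant of Lemmas 1 and 2 in [7] needs neither continuity nor generalization bounds. The idea of its proof is familiar from core sets [8].

**Lemma 1.** Assume that $k(x,x)$ is bounded on a nonempty set $K$. Let $g:K\to\mathbb R$ and $f\in\mathcal F(k)$.

(a) If $g$ takes values in $\{-1,1\}$ and $\inf_K gf>0$, then there is a finite $S\subset K$ such that the classifier trained on the pairs $(x,g(x))$, $x\in S$, equals $g$ on all of $K$.

(b) If $|f-g|\le\epsilon$ on $K$, then there is a finite $S\subset K$ such that every solution of (4) for these pairs is within $4\epsilon$ of $g$ on all of $K$.

*Proof.* Let $|\Phi|\le R$ on $K$ and let $\eta>0$. In both cases a fixed multiple of $f$ meets the constraints for every finite $S\subset K$. Hence $A=\sup_S|w_S|^2$ is finite. Choose a nonempty $S$ with $|w_S|^2\ge A-\eta^2$. By Observation 1, this inequality persists if $S$ is enlarged.

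Given $x\in K$, put $S'=S\cup\{x\}$, and let $f_S$ and $f_{S'}$ be solutions for the two sets. Observation 1 gives $|w_{S'}-w_S|\le\eta$. Therefore

$$\big|\,(f_S(x)-f_S(z))-(f_{S'}(x)-f_{S'}(z))\,\big|\le 2R\eta\qquad\text{for all } z\in S. \tag{7}$$

In case (b), we have $|f_S(z)-f_{S'}(z)|\le2\epsilon$ and $|f_{S'}(x)-g(x)|\le\epsilon$. So $|f_S(x)-g(x)|\le3\epsilon+2R\eta$, and it suffices to take $\eta$ small.

In case (a), one training point suffices if $g$ is constant. Otherwise we let $S$ contain both labels, so that $w_S\neq0$. Each label then has an active constraint: if not, a small shift of the bias would make all constraints strict, and the solution could be scaled down. Choose $z\in S$ with $f_S(z)=g(z)=-g(x)$. Since $g(x)(f_{S'}(x)-f_{S'}(z))\ge2$, inequality (7) gives $g(x)f_S(x)\ge1-2R\eta$. This is positive for small $\eta$. ∎

**Lemma 2.** Let $T_1,\dots,T_m$, $m\geq 2$, be invertible affine maps of $\mathbb R^n$ such that the points $T_lx^0$ are distinct for some $x^0$. Let $c_1,\dots,c_m$ be nonzero reals with sum zero. Assume that for every $y$,

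$$\sum_l c_l\,k(y,T_lx)=0\quad\text{for Lebesgue almost all }x. \tag{8}$$

Then $\mathcal{SVM}^{\mathrm H}(k)$ is not universal with respect to the standard normal distribution. If (8) holds for all $x$, then some training set is not separable.

*Proof.* Take a ball $B$ around $x^0$ such that the sets $T_lB$ are disjoint. Put $g=\operatorname{sgn}c_l$ on $T_lB$, and $g=1$ elsewhere.

Every expansion $f$ satisfies $\sum_lc_lf(T_lx)=0$ for almost all $x\in B$. For such an $x$, one of the points $T_lx$ is misclassified. Otherwise all summands would be nonnegative, and those with $c_l<0$ would be positive. So the misclassified part of $\bigcup_lT_lB$ has volume at least $\min_l|\det T_l|\cdot\operatorname{vol}(B)$, whatever $f$ is. The normal density has a positive lower bound on this bounded set, which proves the first claim.

If (8) holds everywhere, the same argument at $x^0$ shows that the pairs $(T_lx^0,\operatorname{sgn}c_l)$ are not separable. ∎

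We turn to dot product kernels. The next lemma is of a classical type, compare [9, 16]. We include a proof so that no regularity has to be assumed when $n\ge 2$.

**Lemma 3.** Assume that $\sigma(x\cdot y)$ is a kernel on $\mathbb R^n$, and that $n\ge2$ or $\sigma$ is analytic near $0$. Then $\sigma(t)=\sum_{j\ge0}a_jt^j$ for all real $t$, with $a_j\ge0$.

*Proof.* We use the following fact. If $\psi(s+t)$ is a kernel on $\mathbb R$ and $\psi$ is bounded on some interval, then $\psi(t)=\int e^{st}\,d\rho(s)$ for all real $t$, with a positive measure $\rho$. Indeed, $2\psi(s+t)\le\psi(2s)+\psi(2t)$, and a midpoint convex function that is bounded on an interval is continuous. For continuous $\psi$, the representation is the theorem of Bernstein and Widder [23, Chapter VI].

Suppose that $n\ge2$. The Cauchy–Schwarz inequality at pairs of unit vectors gives $|\sigma|\le\sigma(1)$ on $[-1,1]$. So the fact applies to $\psi(t)=\sigma(e^t)$, and $\sigma$ is analytic on $(0,\infty)$. Restricting the kernel to a unit circle shows that $\theta\mapsto\sigma(\cos\theta)$ is positive definite on $\mathbb R$. This function is analytic near $0$, and a positive definite function with this property is analytic on all of $\mathbb R$ [10, Section 7.1]. Taking $\theta$ near $\pi/2$, we see that $\sigma$ is analytic near $0$.

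In either case, then, $\sigma(t)=\sum a_jt^j$ near $0$. The functions $\sigma_e(x\cdot y)$ and $\sigma_o(x\cdot y)$ are kernels, with feature maps $(\Phi(x)\pm\Phi(-x))/2$. Hence $\sigma_e(e^t)=\int e^{st}\,d\rho(s)$ for all $t$, with $\rho\geq 0$. For sufficiently negative $t$, this equals the absolutely convergent sum $\sum_{j\text{ even}}a_je^{jt}$. By uniqueness of Laplace transforms, $\rho$ consists of the masses $a_j$ at the even integers $j\geq 0$. So these $a_j$ are nonnegative, and the series represents $\sigma_e$ on $(0,\infty)$, hence on $\mathbb R$. The same argument applies to $\sigma_o$. ∎

The next lemma is the main step for dot product kernels. We correct the signs shell by shell, working outwards from the origin and letting each correction overrule the earlier ones. This resembles the sequential construction of threshold networks in [12]. Here, however, the units have no adjustable threshold, and each correction acts on two opposite caps at once. Rapid growth of $\sigma_e$ and $\sigma_o$ takes the place of the threshold, and the two parities supply all four combinations of labels.

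**Lemma 4.** Let $\sigma(t)=\sum a_jt^j$ on $\mathbb R$ with $a_j\ge0$, and assume that neither $\sigma_e$ nor $\sigma_o$ is a polynomial. Let $0<\gamma\le R$ and $K\subset\{x\mid|x|\le R\}$. Let $g:K\to\{-1,1\}$ satisfy $g(x)=g(y)$ whenever $|x-y|<\gamma$. Then there is an expansion $f$ for the kernel $\sigma(x\cdot y)$ with $\inf_Kgf>0$. It has at most $C_n(R/\gamma)^{n+1}$ terms, where $C_n$ depends only on $n$.

*Proof.* Let $h$ be $\sigma_e$ or $\sigma_o$, and let $0<s<t$. For every $N$ and every $\lambda>0$,
$$h(\lambda s)\le\sum_{j<N}a_j(\lambda s)^j+(s/t)^N\,h(\lambda t).$$
Moreover, $h(\lambda t)$ grows faster than every power of $\lambda$. Dividing by $h(\lambda t)$ and using that $N$ is arbitrary, we obtain

$$h(\lambda s)/h(\lambda t)\to0\qquad(\lambda\to\infty). \tag{9}$$

Put $\eta=\gamma/4$, $r_j=\eta\sqrt j$ and $K_j=\{x\in K\mid|x|\le r_j\}$. Choose a set $U$ of unit vectors such that every unit vector is within $\eta/R$ of a member of $U$, with $|U|\le C_n'(R/\gamma)^{n-1}$. For each $j\ge3$ we construct an expansion $f_j$ such that $gf_j$ has a positive lower bound on $K_j$.

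The set $K_3$ has diameter at most $2\sqrt3\,\eta<\gamma$. So $g$ is constant on it, and we take $f_3=1$ or $f_3=-1$.

Suppose that $f_j$ is given, and put $s=r_{j-2}$ and $t=r_{j-1}$. For $u\in U$, consider the two caps
$$D_u^\pm=\{x\in K_{j+1}\mid \pm u\cdot x\ge s\}.$$
For $x\in D_u^\pm$ we have $|x\mp su|^2\le r_{j+1}^2-s^2=3\eta^2$. Thus each cap has diameter less than $\gamma$ and carries a single label. An empty cap is given an arbitrary label.

Among the four functions $\pm\sigma_e$, $\pm\sigma_o$, let $h_u$ be the one whose sign on $(0,\infty)$ is the label of $D_u^+$ and whose sign on $(-\infty,0)$ is the label of $D_u^-$. Define
$$\phi_u(x)=\frac{h_u(\lambda\,u\cdot x)}{\sqrt{h_u(\lambda s)\,h_u(\lambda t)}},\qquad \epsilon_\lambda=\max_{h\in\{\sigma_e,\sigma_o\}}\sqrt{\frac{h(\lambda s)}{h(\lambda t)}}.$$
The function $\phi_u$ is a linear combination of $k(\lambda u,\cdot)$ and $k(-\lambda u,\cdot)$. Since $|h_u(\tau)|$ is an increasing function of $|\tau|$, the following holds for $x\in K_{j+1}$:

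- if $|u\cdot x|<s$, then $|\phi_u(x)|\le\epsilon_\lambda$;
- if $|u\cdot x|\ge s$, then $g(x)\phi_u(x)>0$;
- if $|u\cdot x|\ge t$, then $g(x)\phi_u(x)\ge1/\epsilon_\lambda$.

Every $x\in K_{j+1}\setminus K_j$ falls under the third case for some $u$. Indeed, take $u\in U$ within $\eta/R$ of $x/|x|$. Then $u\cdot x\ge|x|\,(1-\eta^2/(2R^2))>0$, and so
$$(u\cdot x)^2\ge|x|^2(1-\eta^2/R^2)\ge r_j^2-\eta^2=t^2 .$$

Put $f_{j+1}=f_j+\sum_{u\in U}\phi_u$. Then
$$gf_{j+1}\ge gf_j-|U|\epsilon_\lambda\quad\text{on }K_j,$$
$$gf_{j+1}\ge 1/\epsilon_\lambda-|U|\epsilon_\lambda-\sup_K|f_j|\quad\text{on }K_{j+1}\setminus K_j.$$
By (9), $\epsilon_\lambda\to0$. So for large $\lambda$, the function $gf_{j+1}$ has a positive lower bound on $K_{j+1}$.

Finally, $K_j=K$ as soon as $j\ge16R^2/\gamma^2$, and each step adds at most $2|U|$ terms. ∎

For translation invariant kernels we use a different idea: we remove a set of small probability, made of thin slabs, and approximate uniformly on the rest. This requires a uniqueness theorem for measures carried by the remaining set.

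By an *algebraic curve* we mean a set $\zeta(M^\circ)\subset\mathbb C^n$, where $M$ is a compact connected Riemann surface, $\zeta=(\zeta_1,\dots,\zeta_n)$ consists of meromorphic functions on $M$, and $M^\circ$ is $M$ without their finitely many poles. The curve is *nondegenerate* if $v\cdot\zeta$ is nonconstant for every $v\in\mathbb R^n\setminus\{0\}$. An example is $\zeta(z)=(z,z^2,\dots,z^n)$.

We use Carlson's theorem in the following form [21, Section 5.8]. If $F$ is holomorphic and $O(e^{C|z|})$ on $\operatorname{Re}z\ge0$, and $F(z)=O(e^{-a|z|})$ on the imaginary axis for some $a>0$, then $F=0$.

**Lemma 5.** For every nondegenerate algebraic curve there is an orthonormal basis $v^1,\dots,v^n$ of $\mathbb R^n$ with the following property. Assume that $K$ is compact and that each of the sets $v^j\cdot K\subset\mathbb R$ has empty interior. If $\nu$ is a finite signed measure on $K$ and $\hat\nu$ vanishes on the curve, then $\nu=0$.

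*Proof.* We first construct the basis. Suppose that $v^1,\dots,v^j$ have been chosen, where $0\le j<n$. Let $\pi_j$ be the orthogonal projection onto their orthogonal complement, extended linearly to $\mathbb C^n$. By nondegeneracy, $\pi_j\zeta$ is nonconstant, so it has a pole on $M$. In a local coordinate $t$ centered at this pole,
$$i\,\pi_j\zeta=c\,t^{-d}+O(|t|^{1-d}),\qquad d\ge1,\quad c\in\mathbb C^n\setminus\{0\}.$$
By rescaling $t$ we can multiply $c$ by any nonzero complex number. So we may assume that $v^{j+1}:=\operatorname{Im}c$ is a unit vector. It is orthogonal to $v^1,\dots,v^j$, because $v^l\cdot c=0$ for $l\le j$.

Now substitute $t=(z+z_0)^{-1/d}$, with the principal branch and a large $z_0>0$. This gives a nonconstant holomorphic map $z\mapsto p_j(z)$ from a neighborhood of the half plane $\operatorname{Re}z\ge0$ into $M^\circ$. In this half plane,

$$i\,\pi_j\zeta(p_j(z))=cz+o(|z|)\qquad(|z|\to\infty). \tag{10}$$

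The basis constructed in this way depends only on the curve. We put $\pi_n=0$.

Let $K$ and $\nu$ be as in the statement. We prove by induction on $j=0,\dots,n$ that

$$\int\phi(x)\,e^{i\pi_j\zeta(p)\cdot x}\,d\nu(x)=0 \tag{11}$$

for all $p\in M^\circ$ and all continuous complex functions $\phi$ that depend only on $v^1\cdot x,\dots,v^j\cdot x$. For $j=0$ this is the hypothesis, and for $j=n$ it says that $\nu=0$.

Assume (11) for some $j<n$. Write $v=v^{j+1}$, and fix such a function $\phi$. Fix a real number $a\notin v\cdot K$, and let $\delta>0$ be its distance from $v\cdot K$. The functions
$$G_\pm(p)=\int_{\{\pm(v\cdot x-a)>0\}}\phi(x)\,e^{i\pi_j\zeta(p)\cdot x}\,d\nu(x)$$
are holomorphic on $M^\circ$, and $G_+=-G_-$ by (11). Put
$$F(z)=e^{-iaz}\,G_+(p_j(z))=-e^{-iaz}\,G_-(p_j(z)).$$
By (10), $F(z)=O(e^{C|z|})$ on $\operatorname{Re}z\ge0$. For $z=i\tau$ with real $\tau$, we have
$$\operatorname{Re}\big((c\cdot x-ia)z\big)=-\tau\,(v\cdot x-a).$$
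Use the formula with $G_+$ for $\tau>0$ and the formula with $G_-$ for $\tau<0$. In both cases we obtain
$$|F(i\tau)|\le C'e^{-\delta|\tau|+o(|\tau|)}.$$
By Carlson's theorem, $F=0$. So $G_+$ vanishes on a nonempty open subset of the connected surface $M^\circ$, hence everywhere on it.

Thus (11) remains true when $\phi$ is multiplied by the indicator function of $\{v\cdot x>a\}$, for any $a\notin v\cdot K$. These numbers $a$ are dense in $\mathbb R$. So linear combinations of the indicator functions approximate every continuous function of $v\cdot x$ uniformly on $K$. Consequently, (11) holds with $\phi$ replaced by any polynomial in $v^1\cdot x,\dots,v^{j+1}\cdot x$, and then by any continuous function of these variables.

Finally,
$$\pi_j\zeta(p)\cdot x=\pi_{j+1}\zeta(p)\cdot x+(v\cdot\zeta(p))\,(v\cdot x).$$
For fixed $p$, the nonvanishing factor $e^{i(v\cdot\zeta(p))(v\cdot x)}$ can be absorbed into $\phi$. This gives (11) for $j+1$. ∎

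Lemma 5 is related to Runge approximation for differential equations with constant coefficients; see [11], and [3] for recent work. When the spectrum is a sphere, the approximation in probability derived from it below can also be obtained from the Lax–Malgrange theorem for the Helmholtz equation. The lemma itself requires no ellipticity and applies to a single curve in any dimension.

**Lemma 6.** Assume that the spectrum of a translation invariant kernel $k$ contains a semialgebraic set that is not covered by finitely many hyperplanes. Then $Z(k)$ contains a nondegenerate algebraic curve.

*Proof.* A semialgebraic set is a finite union of points and of images of open cubes under Nash maps, that is, real analytic maps whose coordinates are algebraic functions [1, Sections 2.9 and 8.1]. One of these images, say $\psi((0,1)^d)$, lies in no hyperplane. So the cube contains $n+1$ points whose images are affinely independent.

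Join these points by a path in the cube, and approximate the path uniformly by a polynomial path $q$. If the approximation is close enough, then $q$ stays in the cube and the arc $\alpha=\psi\circ q:(0,1)\to\Lambda$ lies in no hyperplane. The coordinates of $\alpha$ are again analytic and algebraic.

The germs of these coordinates at a point generate a finite extension of the field of rational functions. Let $M$ be the compact Riemann surface of a primitive element of this extension [6, §8]. The coordinates extend to meromorphic functions $\zeta$ on $M$, so that $\zeta=\alpha$ on a real interval $J$ in a chart of $M$.

If $v\cdot\zeta$ were constant for a real $v\ne0$, then $v\cdot\alpha$ would be constant on $J$, hence on $(0,1)$, which is impossible. So the curve is nondegenerate. If $\hat\nu$ vanishes on $\Lambda$, then the holomorphic function $\hat\nu\circ\zeta$ vanishes on $J$, hence on $M^\circ$. Thus $\zeta(M^\circ)\subset Z(k)$. ∎

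We can now prove the main results.

**Theorem 1.** Assume that $k(x,y)=\sigma(x\cdot y)$ is a kernel on $\mathbb R^n$. If $n=1$, assume also that $\sigma$ is analytic near $0$. The following are equivalent.

(a) $\mathcal{SVM}^{\mathrm H}(k)$ is universal.

(b) $\mathcal{SVM}^{\mathrm H}(k)$ is universal with respect to the standard normal distribution.

(c) Every training set is separable.

(d) For any disjoint compact sets $K_+$ and $K_-$, not both empty, there is an SVM, trained on finitely many correctly labeled points of these sets, that outputs $1$ on all of $K_+$ and $-1$ on all of $K_-$.

(e) Neither $\sigma_e$ nor $\sigma_o$ is a polynomial.

*Proof.* By Lemma 3, $\sigma(t)=\sum a_jt^j$ with $a_j\ge0$. Disjoint compact sets have positive distance, so (e) implies (d) by Lemmas 4 and 1(a).

Given $P$, $g$ and $\delta$, inner regularity provides compact sets $K_\pm\subset g^{-1}(\pm1)$ of total probability greater than $1-\delta$. So (d) implies (a). Clearly (a) implies (b), and we saw in Section 3 that it implies (c).

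It remains to show that (b) and (c) both fail if (e) fails. In that case there are $e\in\{0,1\}$ and $d\ge0$ such that $a_j=0$ for all $j>d$ with $j\equiv e \pmod 2$. For $l=1,\dots,d+2$, put
$$c_l=(-1)^l\binom{d+1}{l-1},\qquad c_{-l}=(-1)^ec_l .$$
Then
$$\sum_{1\le|l|\le d+2}c_l\,l^j=\big(1+(-1)^{e+j}\big)\sum_{l=1}^{d+2}c_l\,l^j .$$
The first factor vanishes if $j\not\equiv e\pmod 2$. The second is a finite difference of order $d+1$, so it vanishes if $j\le d$. Hence the left side is zero for $j=0$ and for every $j$ with $a_j>0$. It follows that the $c_l$ sum to zero, and that (8) holds for all $x$ with $T_lx=lx$. Lemma 2 completes the proof. ∎

Theorem 1 of [7] assumes that all $a_j$ are positive. The following example shows that our theorem also goes beyond (5), and beyond any argument that first approximates the labels by function values. Let
$$\sigma(t)=\sum_{j\ge0}\frac{t^{j^2}}{(j^2)!}.$$
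This function satisfies (e), but $\mathcal{SVM}(k)$ is not even dense in probability.

To see this, restrict an expansion to a segment $\{tu\mid0\le t\le1\}$ with $u\neq0$. The restriction $f$ is a uniform limit of linear combinations of the powers $t^{j^2}$. Since $\sum_{j\geq1} j^{-2}<\infty$, the Remez inequality of Borwein and Erdélyi [2] gives a constant $C$ such that
$$\sup_{[0,1/2]}|f|\le C\sup_A|f|$$
for all such $f$ and all $A\subset[1/2,1]$ of measure at least $1/4$. Consider the uniform distribution on the segment, and the target that equals $C+2$ on its first half and $0$ on its second. The inequality shows that every $f$ deviates from this target by more than $1$ with probability at least $1/4$.

The next theorem weakens condition (6) from all of $\mathbb C^n$ to a single curve.

**Theorem 2.** Assume that $k$ is a measurable translation invariant kernel on $\mathbb R^n$ and that $Z(k)$ contains a nondegenerate algebraic curve. Then $\mathcal{SVM}^{\mathrm H}(k)$ is universal and $\mathcal{SVM}(k)$ is dense in probability.

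*Proof.* Let $P$, a measurable function $g$ and $0<\delta<1$ be given. Let $v^1,\dots,v^n$ be the basis from Lemma 5. By Lusin's theorem, the restriction of $g$ to some compact set $K_0$ with $P(K_0)>1-\delta/2$ is continuous.

For each $j$, choose a countable dense set of reals that are not atoms of the distribution of $v^j\cdot x$. Cover it by an open set $O_j$ with $P(v^j\cdot x\in O_j)<\delta/(2n)$. Then
$$K=\{x\in K_0\mid v^j\cdot x\notin O_j\text{ for all }j\}$$
is compact, $P(K)>1-\delta$, and each $v^j\cdot K$ has empty interior.

Let $\rho$ be a continuous real function with compact support. The functional $w\mapsto\int\rho(y)\,w\cdot\Phi(y)\,dy$ is bounded on $X$, so it is represented by a vector $w_\rho$. For every $x$,
$$w_\rho\cdot\Phi(x)=\int\rho(y)\,\sigma(x-y)\,dy=\int\rho(y)\,\sigma_c(x-y)\,dy .$$
These functions and the constants span a space $V\subset\mathcal F(k)$ of continuous functions.

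Suppose that a finite signed measure $\nu$ on $K$ annihilates $V$. Then $\hat\nu(0)=0$. By Fubini's theorem and continuity, $\int\sigma_c(x-y)\,d\nu(x)=0$ for all $y$. Integrating with respect to $d\nu(y)$ gives $\int|\hat\nu|^2\,d\mu=0$. So $\hat\nu$ vanishes on $\Lambda\cup\{0\}$, hence on $Z(k)$, and Lemma 5 gives $\nu=0$.

By the Hahn–Banach theorem, $V$ is dense in $C(K)$. In particular, $g$ can be approximated uniformly on $K$ by members of $\mathcal F(k)$. Since $k(x,x)$ is constant, the two parts of Lemma 1 give the two claims. ∎

**Theorem 3.** Assume that $k(x,y)=\sigma(x-y)$ is a measurable kernel on $\mathbb R^n$. Assume either that its spectrum $\Lambda$ is semialgebraic, or that $k$ is radial and $n\ge2$. The following are equivalent.

(a) $\mathcal{SVM}^{\mathrm H}(k)$ is universal.

(b) $\mathcal{SVM}^{\mathrm H}(k)$ is universal with respect to the standard normal distribution.

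(c) $\mathcal{SVM}(k)$ is dense in probability.

(d) $\Lambda$ is not covered by finitely many hyperplanes.

If $\sigma$ is continuous, these conditions hold if and only if every training set is separable. For radial $k$ and $n\geq 2$, they hold if and only if $\sigma$ is not almost everywhere constant.

*Proof.* In the radial case, $\Lambda$ is invariant under rotations. If $\sigma$ is almost everywhere constant, then $\Lambda\subset\{0\}$ and (d) fails. Otherwise $\Lambda$ contains a sphere of positive radius. For $n\ge2$, this is a semialgebraic set that is not covered by finitely many hyperplanes. So in the radial case, (d) says exactly that $\sigma$ is not almost everywhere constant.

Under either hypothesis, (d) therefore allows us to apply Lemma 6, and Theorem 2 gives (c). To get (a) from (c), approximate a classifier $g$ by $f\in\mathcal{SVM}(k)$ and apply Lemma 1(a) to the set where $|f-g|\le1/2$. Condition (a) implies (b), as well as the separability of all training sets.

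Now assume that (d) fails. Cover $\Lambda\cup\{0\}$ by hyperplanes $\{\omega\mid u^j\cdot\omega=s_j\}$, $j=1,\dots,r$. The function
$$E(\omega)=\prod_{j=1}^r\big(\cos(u^j\cdot\omega)-\cos s_j\big)$$
vanishes on $\Lambda\cup\{0\}$. It is not identically zero, since it is a product of nonzero analytic functions. Expand it as $E(\omega)=\sum_lc_le^{i\omega\cdot z^l}$, with distinct $z^l$ and nonzero real $c_l$. Then $\sum_lc_l=E(0)=0$, and
$$\sum_lc_l\,\sigma_c(x+z^l-y)=\int e^{i\omega\cdot(x-y)}E(\omega)\,d\mu(\omega)=0 .$$
So (8) holds with $T_lx=x+z^l$, and it holds for all $x$ if $\sigma$ is continuous. By Lemma 2, (b) fails, and for continuous $\sigma$ some training set is not separable. ∎

For comparison, a semialgebraic spectrum satisfies (6) only if it has interior points. Otherwise a nonzero real polynomial $p$ vanishes on $\Lambda\cup\{0\}$. For a smooth bump function $\rho$, the product $p(\zeta)p(-\zeta)\hat\rho(\zeta)$ is then the transform of a nonzero real function with compact support, and it vanishes on $\Lambda\cup\{0\}$. For classification, in contrast, a one-dimensional spectrum suffices in every dimension, as in
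$$\sigma(x)=\int_0^1\cos(tx_1+t^2x_2+\dots+t^nx_n)\,dt .$$

Another example is the Bessel kernel $J_0(|x-y|)$ on $\mathbb R^2$, whose spectrum is the unit circle. The mean of an expansion $f$ over the circle $|x|=r$ is $b+(f(0)-b)J_0(r)$. So two such circles whose radii are zeros of $J_0$ cannot be separated. This kernel gives density in probability without separating all compact sets, whereas the example after Theorem 1 does the opposite. Both yield universal classifiers.

Some restriction on the spectrum is needed in Theorem 3. The closed analytic curve $\cos\omega_1+\cos\omega_2=1$ in $[-\pi,\pi]^2$ satisfies (d). Yet the last part of the proof, with $E(\omega)=(\cos\omega_1+\cos\omega_2-1)(\cos\omega_1-1)$, shows that a kernel with this spectrum is not a universal classifier. Separability of all training sets does not suffice in general either. The proof of this uses a classical moment inequality for lacunary series [24, Chapter V].

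**Theorem 4.** There is a continuous translation invariant kernel $k$ on $\mathbb R$ such that every training set is separable, but $\mathcal{SVM}^{\mathrm H}(k)$ is not universal.

*Proof.* Choose $\omega_j\in[10^j,10^j+1]$, $j\ge1$, independently and uniformly, and put $\sigma(x)=\sum_j2^{-j}\cos(\omega_jx)$.

We first show that almost surely all Gram matrices are invertible. Fix $m$. Let $\theta$ range over the open subset of $\mathbb R^{2m}$ formed by distinct points $x_1,\dots,x_m$ and real coefficients $c_1,\dots,c_m$ that are not all zero. Put
$$E_\theta(\omega)=\Big|\sum_lc_le^{i\omega x_l}\Big|^2.$$
If an $m\times m$ Gram matrix is singular, then some $E_\theta$ vanishes at all $\omega_j$. Each $E_\theta$ is analytic and not identically zero, so each of its zeros is a simple zero of one of its derivatives of order $\geq 0$. By the implicit function theorem, the tuples $(\theta,\omega_1,\dots,\omega_{2m+1})$ with $E_\theta(\omega_j)=0$ for $j\leq 2m+1$ lie in countably many smooth manifolds of dimension $2m$. Their projections to $\mathbb R^{2m+1}$ are null sets. We can therefore fix the $\omega_j$ so that all Gram matrices are invertible. Then every training set is separable.

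Let $P$ have the density $(1-\cos x)/(\pi x^2)$, whose characteristic function is $\max(1-|\omega|,0)$. Exponentials whose frequencies differ by at least $1$ are orthonormal in $L^2(P)$. All norms below refer to $P$.

Every expansion has the form $f=b+F+\bar F$, where $F(x)=\sum_j\beta_je^{i\omega_jx}$ and $\sum_j|\beta_j|<\infty$. The sums $\omega_j+\omega_l$ with $j\le l$ differ pairwise by at least $1$. Hence $\|F\|_4^4=\|F^2\|_2^2\le2\|F\|_2^4$. Since $\|f\|_2^2=b^2+2\|F\|_2^2$, it follows that $\|f\|_4\le2\|f\|_2$.

Put $h(x)=f(x)\cos x$. By orthonormality, $\int h\,dP=0$ and $\|h\|_2^2=\|f\|_2^2/2$. So $\|h\|_4^4\le64\|h\|_2^4$, and Hölder's inequality $\|h\|_2^6\le\|h\|_1^2\|h\|_4^4$ gives
$$\|h\|_2\le8\|h\|_1=16\int_{\{h<0\}}|h|\,dP\le16\,P(h<0)^{1/2}\,\|h\|_2 .$$
Thus $P(h<0)\ge1/256$ unless $f=0$. Wherever $h<0$, the classifier $\mathrm H\circ f$ differs from $g(x)=\mathrm H(\cos x)$. If $f=0$, the error is $P(\cos x<0)>0$. So $g$ cannot be approximated. ∎

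## 5. Conclusions

Theorems 1 and 3 replace the sufficient conditions for classification in [7] by exact ones, for dot product kernels, radial kernels in dimension at least two, and kernels with semialgebraic spectrum. For continuous kernels in these families, either some finite training set cannot be separated, or trained SVMs approximate every classifier under every distribution. In the second case they also come arbitrarily close to the Bayes risk of every classification problem, as one sees by taking $g$ to be a Bayes classifier. The criteria are strictly weaker than the conditions (5) and (6) for uniform approximation.

We have not characterized all translation invariant kernels. Theorem 2 gives a sufficient condition that includes (6), and Theorem 4 shows that separability of finite sets is not the general answer. The spectrum in Theorem 4 is unbounded, and we do not know whether such an example exists with bounded spectrum.

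Quantitative questions also remain. Lemma 4 bounds the number of terms of a separating expansion independently of the kernel, but it does not bound the number of support vectors of the trained machine. Finally, as in [7], the training sets are chosen with knowledge of the target and the distribution. We make no claim about the margin, or about training on random samples from the full distribution.
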